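# On the Decidability Frontier of Message Passing Analyses Defined by Finitely Many Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restrictions of asynchrony such as $k$-synchronizability forbid finitely many *anomalies*, i.e., finite payload-free patterns of sends and receives. We classify all restrictions of this kind, over any fixed finite set of finite-state processes communicating through unbounded mailbox or peer-to-peer FIFO buffers. Checking that all executions of a program avoid the anomalies takes polynomial time if the prefix-minimal violations have bounded treewidth, and is undecidable otherwise. Reachability of a vector of local states along anomaly-free executions takes polynomial time if the anomaly-free traces have bounded treewidth, and is undecidable otherwise. Moreover, the classification is effective: given the anomalies, one can decide which case holds. The proofs rest on a structure theorem showing that, for such restrictions, unbounded treewidth always has a periodic witness.

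## 1 Introduction

Finite-state processes communicating through FIFO buffers can simulate Turing machines [4]. A common response is to explore only the executions that follow some discipline. Two questions then arise. Is reachability decidable along the disciplined executions? And can one decide whether the analysis is *complete* for a given program, i.e., whether the program has no other executions?

Bouajjani, Enea, Ji and Qadeer [3] introduced a discipline, $k$-synchronizability, for which both answers are positive; their proofs were corrected in [11]. They also suggested that a departure from the discipline should be reported as an anomaly. Several other disciplines have been studied, mostly one at a time. Bounded treewidth together with definability in monadic second-order logic (MSO) is a general sufficient condition for positive answers [2]. This leaves open what the exact condition for deciding completeness is, and how to recognize it.

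In this paper, we settle these questions for every discipline given by a finite set of forbidden anomalies. We call such a set a *policy*. An anomaly is a finite pattern of messages, without payloads, over a fixed finite set of processes. It may occur in an execution with arbitrarily many other messages in between. Policies express $k$-synchronizability, restrictions on the topology, the absence of crossing messages, bounds on the alternation between sends and receives, and conjunctions of these.

We first show that checking completeness for a fixed policy is either polynomial or undecidable. It is polynomial exactly when the *borderline violations*, i.e., the prefix-minimal traces containing an anomaly, have bounded treewidth. Reachability under the policy satisfies a similar dichotomy, governed by the treewidth of the anomaly-free traces. The two frontiers differ: completeness can be decidable when reachability is not.

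Our main result is that both frontiers are themselves decidable. A single algorithm reads a policy and, for each of the two problems, either produces a polynomial-time verifier or reports that the problem is undecidable. We prove that this algorithm terminates, but obtain no bound on its running time.

The difficulty is to find a finite certificate of unbounded treewidth. We show that one always exists in the form of a *spiral*, a periodic route along which arbitrarily large bundles of messages can be compared with one another. Periodicity is also the key to the undecidability results. It allows finite-state processes to simulate a Turing machine so that even their incomplete and failed executions respect the policy.

## 2 Motivating examples

The simplest anomaly considered in [3] is a crossing: $p$ and $q$ each send a message to the other before receiving the other's message. More generally, for every $k$, the $k$-synchronous mailbox traces are those that avoid a finite list of anomalies (Appendix A). For this policy, both problems are decidable.

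At the other extreme, take processes $p,q,r$ and the single anomaly "$p$ sends to $r$". The processes $p$ and $q$ can simulate a Turing machine [4], and $p$ can send to $r$ when the machine halts. Both problems are undecidable.

For an intermediate case, take two producers and two consumers with peer-to-peer buffers. Forbid every send that does not go from a producer to a consumer. A producer can interleave two bundles of messages, one for each consumer, and a consumer can interleave the receptions of two bundles, one from each producer. Chaining these interleavings around the four processes gives arbitrarily large grids. This is a spiral, and reachability is undecidable.

However, a borderline violation of this policy consists of the causal past of one forbidden send. At most one consumer is active in it, so every matched send can be scheduled just before its receive. These traces have bounded treewidth, and completeness is decidable.

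## 3 Message passing systems

We fix a finite set $P$ of processes. A *system* $\mathcal S$ has a finite set of payloads and one finite transition system for each process. Process $p$ uses actions $\mathrm{send}(p,q,v)$ and $\mathrm{rec}(q,p,v)$. A send appends a message to a FIFO buffer, and a receive removes the message at its head. The *mailbox* semantics has one buffer for each destination. The *peer-to-peer* semantics has one for each pair $(p,q)$. We fix either semantics.

**Traces.** A *diagram* consists of:

- a finite set of send and receive events, each labeled by a pair $(p,q)$;
- a total order $po$ on the events of each process;
- a relation $src$ matching each receive with its own send of the same label.

Payloads are not recorded. A *message* is a send together with its receive, if any. A *trace* is the diagram of an execution. An event is *maximal* if it is the last event of its process and is not a matched send.

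For sends $s,s'$ to the same buffer, write $buf(s,s')$ if $s$ is matched and $s'$ is unmatched or received later. A diagram is a trace iff $po\cup src\cup buf$ is acyclic [8, Remark 2.11]. A trace belongs to $\mathcal S$ iff its events can be labeled by transitions that form a run of each process and agree on the payloads of matching events.

It follows that deleting a message or a maximal event from a trace gives a trace. Also, a diagram that is not a trace has a restriction to at most $2|P|$ messages that is not a trace. Indeed, $po$ is total on each process, so a shortest cycle has at most two events per process.

**Treewidth.** The treewidth of a diagram is that of the graph joining $po$-consecutive events and matching events. We use two standard results.

- There is a computable function $\gamma$ such that every graph of treewidth at least $\gamma(n)$ has the $n\times n$ grid as a minor [19]. Grids have unbounded treewidth.
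- Given $k$ and an MSO sentence on labeled graphs, one can compute a tree automaton accepting the encodings of the width-$k$ tree decompositions of its models [7]. In particular, MSO satisfiability is decidable over graphs of treewidth at most $k$.

## 4 Policies

An *embedding* of diagrams is an injective map preserving the kinds of events, their labels, $po$ and $src$. An unmatched send may be mapped to a matched one.

**Definition 1.** A *policy* is a finite set $\mathcal F$ of nonempty diagrams, called *anomalies*. A diagram *complies* with $\mathcal F$ if no anomaly embeds in it. A system complies if all its traces do.

Each policy defines two problems on systems over $P$.

- $\mathrm{Complete}(\mathcal F)$: does a given system comply?
- $\mathrm{Reach}(\mathcal F)$: does a given system reach a given vector of local states by an execution whose trace complies?

A *borderline violation* is a non-compliant trace $t$ such that $t-e$ complies for every maximal event $e$. This is a partial-order version of the notion in [3]. A system fails to comply iff one of its traces is a borderline violation.

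## 5 Characterizing Unbounded Treewidth

We now place all processes on one line, and retain from the FIFO discipline only that each channel is monotone. Let $A$ be a finite set of *ports*, paired by an involution $a\mapsto\bar a$. In each pair, one port is *sending* and the other is *receiving*.

A *scheme* is a linearly ordered set of *stations* with a strictly increasing partial map $x\mapsto x\cdot a$ for each $a\in A$, such that $x\cdot a=y$ iff $y\cdot\bar a=x$. We say that $x$ *has* port $a$ when $x\cdot a$ is defined, and we extend the notation to words over $A$.

The triples $(x,a,y)$ and $(y,\bar a,x)$ with $y=x\cdot a$ denote one *edge*. Its *source* is the end with the sending port, and its *target* is the other end. Paths, cycles and components refer to this undirected multigraph. Paths and cycles are simple, and loops and pairs of parallel edges count as cycles. A *subscheme* keeps some of the stations and some of the edges between them. A *morphism* is a nondecreasing map preserving edges and their ports, and an *embedding* is an injective morphism.

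A *chart* is a finite scheme in which every station has exactly one port. Its stations represent events, and its edges represent messages. Its *graph* consists of its edges and of the pairs of consecutive stations. Its treewidth is that of this graph.

An isomorphism-closed class $\mathcal C$ of charts is *local* if, for some $h\ge1$, a chart belongs to $\mathcal C$ iff all its subcharts with at most $h$ edges do. Such a class is presented by $h$ and its finitely many members with at most $h$ edges.

A morphism from a chart to a scheme $T$ describes an inflation of $T$. Each edge becomes a bundle of messages, and the bundles meeting at a station are interleaved arbitrarily.

**Definition 2.** A scheme is *admissible* for $\mathcal C$ if every chart with a morphism into one of its acyclic subschemes belongs to $\mathcal C$.

**Definition 3.** Let $Q$ be a finite ordered set divided into consecutive *phases*. Order $Q\times\mathbb Z$ by phase, then by the integer, then by $Q$. A *spiral* is a scheme on this ordered set that forms a single two-way infinite path, and for which the shift $(b,n)\mapsto(b,n+1)$ is an automorphism.

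**Theorem 1.** *A local class of charts has unbounded treewidth iff some spiral is admissible for it.*

The proof is in Appendix B. It first shows that unbounded treewidth gives arbitrarily long admissible paths. These paths need not be periodic: they may, for instance, follow the orbit of an irrational rotation. If pumping does not yield a spiral, we cut a path at places where it almost meets itself and reconnect it into a long cycle. The main step is to choose these places so that no forbidden subchart is created. Unwinding the cycle then gives a spiral.

## 6 Checking Completeness

We relate borderline violations to local classes, and turn spirals into programs. The proofs are in Appendix C.

### 6.1 Borderline Violations

Let $f$ bound the number of messages in an anomaly. A *frame* is a borderline violation $\Phi$ with at most $f+|P|$ messages. It has one *slot* immediately before each of its events, on the process of that event. We order the slots by process and then by $po$.

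For each pair of slots $(\sigma,\sigma')$, take a sending port belonging to $\sigma$, paired with a receiving port belonging to $\sigma'$. A chart $M$ over these ports is *sorted* if the slots of its stations are nondecreasing. Inserting the stations of $M$ into their slots then gives a diagram $\Phi[M]$. Let $\mathcal C_\Phi$ consist of the sorted charts $M$ for which $\Phi[M]$ is a borderline violation.

To treat reachability in the same way, we give the empty diagram one slot per process. Let $\mathcal C_\emptyset$ consist of the sorted charts $M$ for which $\emptyset[M]$ is a compliant trace.

**Lemma 1.** *The classes $\mathcal C_\Phi$ and $\mathcal C_\emptyset$ are local, with computable presentations. The borderline violations have bounded treewidth iff $\mathcal C_\Phi$ does for every frame $\Phi$. The compliant traces have bounded treewidth iff $\mathcal C_\emptyset$ does. Bounds for the traces are computable from bounds for the classes.*

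### 6.2 Simulating Turing Machines on a Spiral

Each edge of a spiral can carry a configuration of a Turing machine, and each station can check one step. The frame acts as a trigger: its anomaly appears only if all processes finish their checks.

**Lemma 2.** *Let $\Phi$ be a frame or the empty diagram, and suppose that $\mathcal C_\Phi$ has an admissible spiral. From a Turing machine, one can compute a system $\mathcal S$ over $P$ with the following properties.*

1. *If $\Phi$ is a frame, then $\mathcal S$ complies iff the machine does not halt on the empty tape.*
2. *If $\Phi$ is empty, then $\mathcal S$ complies, and it reaches a designated vector of local states iff the machine halts on the empty tape.*

## 7 Decidability results

A spiral is a finite certificate of unbounded treewidth, and an excluded grid is a finite certificate of bounded treewidth. Searching for both gives the following results, proved in Appendix D.

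**Theorem 2.** *It is decidable whether a given local class of charts has bounded treewidth. If it does, a bound is computable.*

**Theorem 3.** *Let $\mathcal F$ be a policy over a finite set $P$ of processes, under the mailbox or the peer-to-peer semantics.*

1. *If the borderline violations have bounded treewidth, then $\mathrm{Complete}(\mathcal F)$ is decidable in polynomial time. Otherwise, it is undecidable.*
2. *If the compliant traces have bounded treewidth, then $\mathrm{Reach}(\mathcal F)$ is decidable in polynomial time. Otherwise, it is undecidable, even for compliant systems.*
3. *Given $P$, the semantics and $\mathcal F$, one can decide which alternative holds in (1) and in (2), and construct the polynomial-time algorithm when it exists.*

The treewidth conditions range over all traces over $P$, independently of the input system. The degree of the polynomial depends on $P$ and $\mathcal F$.

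Deleting a maximal event lowers the treewidth by at most one. Therefore, decidability of $\mathrm{Reach}(\mathcal F)$ implies decidability of $\mathrm{Complete}(\mathcal F)$, and the three situations in Section 2 are the only possible ones.

## 8 Related Work

The notion of $k$-synchronizability and the use of borderline violations come from [3]. Di Giusto, Laversa and Lozes corrected the characterization by conflict graphs [11], and showed that the existence of a suitable $k$ is decidable for mailboxes [12]. Delpy, Muscholl and Sutre obtained PSPACE procedures for mailbox rounds of unbounded size [8]. Decidability frontiers are also known for particular families of restrictions, including topologies [15], half-duplex communication [5], and weakly synchronous peer-to-peer systems [10].

The closest work is the framework of Bollig et al. [2], extended to other communication models in [9]. It decides completeness for MSO-definable classes of bounded special treewidth, following the use of treewidth in [17]. Related methods apply to weak memory [6]. Our upper bounds use the same technique. Our contributions are the converse statements and the decidability of the criteria.

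Seese [20] showed that unbounded treewidth makes MSO with edge quantification undecidable. This does not give our lower bounds, where the property is fixed and only the program varies. Matching patterns with gaps against graphs of message sequence charts was studied in [18].

Schemes are close to monotone grid classes of permutations. Our long admissible paths correspond to the long path property of Jelínek, Opler and Pekárek [13,14], who showed that a full monotone grid class has bounded treewidth iff its cell graph is acyclic. Spirals resemble the coils that Bevan, Brignall and Ruškuc [1] use to decide labeled well-quasi-ordering in finitely based subclasses of grid classes with at most one cycle per component. Theorem 1 concerns treewidth, and allows any number of cycles. For unordered graphs with finitely many forbidden induced subgraphs, bounded treewidth was characterized by Lozin and Razgon [16].

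The linearization in Lemma 3 is the usual argument for acyclic topologies and acyclic grid classes [15,21]. The idea of closing an almost periodic orbit is borrowed from closing lemmas in dynamical systems, although we use no result from that area.

## A Motivating Examples

The *conflict graph* of a trace has the messages as nodes. It has an edge from $m$ to $m'$ when an event of $m$ precedes an event of $m'$ in $po$. The edge is labeled RS when these events are a receive and a send, respectively. A mailbox trace is $k$-synchronous iff every strongly connected component has at most $k$ nodes and no RS edge lies on a cycle [11, Theorem 1].

Embeddings preserve violations of this condition. It therefore suffices to show that every violation is witnessed by at most $(k+1)d$ messages, where $d=(k+1)|P|$. This is clear if all components have at most $k$ nodes. Otherwise, consider a larger component.

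If all its distances are at most $d$, choose $k+1$ nodes and join them cyclically by shortest paths. If not, take a shortest path with $d$ edges. Two of its nodes at positions $0,k+1,2(k+1),\dots,d$ have the same sender, so an edge joins them. This edge points backwards, and closes a cycle with more than $k$ and at most $d+1$ nodes.

## B Proofs of Section 5

Fix a local class $\mathcal C$ with parameter $h$. A scheme is admissible iff all its acyclic subschemes with at most $h$ edges and no isolated station are admissible. There are finitely many such schemes up to isomorphism. Thus, admissibility is a first-order property, inherited by subschemes.

We use ultraproducts over a nonprincipal ultrafilter on $\mathbb N$, and Łoś's theorem. A set or map is *internal* if it is an ultraproduct of sets or maps. In an ultraproduct of finite schemes, every nonempty internal set has a least and a greatest element. An internal numerical function on such a set attains its maximum, so it is bounded if all its values are finite.

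### B.1 Germs

A *germ* of a scheme $S$ is a nonempty downward-closed set of stations with no greatest element. A *tail* of a germ $\xi$ is a set $\{y\in\xi:y\ge x\}$ with $x\in\xi$. A property holds *near* $\xi$ if it holds on some tail. Germs are linearly ordered by inclusion. Finitely many distinct germs have disjoint tails, ordered in the same way.

If the stations with port $a$ are cofinal in $\xi$, let $\xi\cdot a$ be the downward closure of $\{x\cdot a:x\in\xi\}$. Otherwise, leave $\xi\cdot a$ undefined. Since $a$ is an order isomorphism between its domain and that of $\bar a$, this makes the set of germs a scheme $S'$.

When $\xi\cdot a$ and $x\cdot a$ are both defined, we have $x\in\xi$ iff $x\cdot a\in\xi\cdot a$. Moreover, $a$ maps cofinal sets of stations of $\xi$ with port $a$ to cofinal subsets of $\xi\cdot a$. Every tail of $\xi\cdot a$ contains the image of some tail of $\xi$.

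**Lemma 3.** *If every chart that embeds in $S$ belongs to $\mathcal C$, then $S'$ is admissible. This holds in particular when $S$ is admissible.*

*Proof.* Let a chart $M$ have a morphism into a finite acyclic subscheme $T$ of $S'$. Each station of $T$ linearly orders the edges of $M$ that have an end over it.

These orders have a common extension. Indeed, add the stations of $T$ one at a time, each adjacent to at most one earlier station. The new order shares with the order already built only the edges over one edge of $T$. The two agree on those edges by monotonicity. Two linear orders that agree on their intersection have a common extension.

Choose disjoint tails for the germs in $T$, and process the edges of $M$ in the common order. Map each to an edge of $S$ with the same port, whose ends lie in the appropriate tails, beyond all stations already used there. Cofinality makes this possible. The result is an embedding, so $M\in\mathcal C$. ∎

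**Lemma 4.** *If an admissible scheme has a cycle with more than $h$ edges, then there is an admissible spiral.*

*Proof.* Let $Q$ be the set of stations of the cycle, each in its own phase. Lift each edge $(b,a,b')$ to the edges $((b,n),a,(b',n))$, except for one edge, which is lifted to the edges $((b,n),a,(b',n+1))$. This is a spiral with a morphism onto the cycle. A chart with at most $h$ edges that maps to the spiral also maps to a proper, hence acyclic, subscheme of the cycle. Locality gives the result. ∎

### B.2 Bounded Components of Germs

Let $S$ be an ultraproduct of finite schemes, with an infinite internal family of disjoint nonempty sets of stations, called *cells*. An internal set is *heavy* if it meets infinitely many cells, and *light* otherwise. Finite unions of light sets are light. A germ is *heavy* if each of its tails contains a heavy interval.

For every heavy set $X$, there is a heavy germ $\zeta$ in which $X\cap\zeta$ is cofinal. To see this, keep the least element of $X$ in each cell that it meets. List these elements increasingly, and let $\nu$ be their infinite internal number. Take the downward closure of those with indices $i\lfloor\sqrt\nu\rfloor$, for $i=1,2,\dots$.

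**Lemma 5.** *Suppose that the components of $S'$ have bounded size. Then there is a heavy set $U$ with heavy complement, which is a finite union of disjoint internal intervals. There is also an internal map $ht:U\to S$, nondecreasing on each of these intervals, such that:*

1. *every fiber of $ht$ is light;*
2. *for every edge inside $U$, the interval between the heights of its ends is light;*
3. *the ends of the edges leaving $U$ form a light set.*

*Proof.* Let $N$ bound the size of the components, which therefore have finitely many isomorphism types. Among the components containing a heavy germ, choose $G$ minimal for the existence of morphisms: if another such component maps to $G$, then $G$ maps to it. Fix a heavy germ $r\in G$.

Choose tails $I_v^0\supseteq\dots\supseteq I_v^{N+1}$ of each $v\in G$ such that:

- the $I_v^0$ are disjoint;
- every port occurring in $I_v^0$ is a port of $v$;
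- $I_v^{j+1}\cdot a\subseteq I_{v\cdot a}^j$ for each port $a$ of $v$ and each $j\le N$.

*Claim. For every heavy $X\subseteq I_v^N$, there is a morphism $\psi:G\to S'$ such that $X\cap\psi(v)$ is cofinal in $\psi(v)$.*

Take a heavy germ $\zeta$ in which $X\cap\zeta$ is cofinal, and let $G_1$ be its component. The germ $\zeta$ has a tail inside $I_v^N$. If a germ with port $a$ has a tail inside $I_u^{j+1}$, then $u$ has port $a$, and the image of the germ has a tail inside $I_{u\cdot a}^j$. All germs of $G_1$ are within distance $N-1$ of $\zeta$. Hence, each has a tail inside exactly one $I_u^0$, and mapping it to $u$ defines a morphism $\varphi:G_1\to G$ with $\varphi(\zeta)=v$.

By minimality, there is a morphism $\psi:G\to G_1$. The map $\psi\varphi$ is a nondecreasing self-map of a finite linear order, so it has a fixed point. Since it preserves ports and $G_1$ is connected, it is the identity. Thus, $\psi(v)=\zeta$, which proves the claim.

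For a port $a$, let $\hat a(z)=z'\cdot a$, where $z'$ is the least station $\ge z$ with port $a$, if one exists. This partial map is internal and nondecreasing. If a germ $\zeta$ has port $a$, then $z\in\zeta$ iff $\hat a(z)$ is defined and belongs to $\zeta\cdot a$. Also, $\hat a$ maps cofinal subsets of $\zeta$ to cofinal subsets of $\zeta\cdot a$.

Define $ht_v$ by composing these maps along a fixed path from $v$ to $r$ in $G$, with $ht_r$ the identity. For every morphism $\psi:G\to S'$, including the inclusion, we get:

$(*)$ $z\in\psi(v)$ iff $ht_v(z)$ is defined and belongs to $\psi(r)$; and $ht_v$ maps cofinal subsets of $\psi(v)$ to cofinal subsets of $\psi(r)$.

Choose $x<y$ in $r$ such that $(x,y]$ is heavy and $x\ge ht_v(\min I_v^{N+1})$ for all $v$. Put
$$U_v=\{z:x<ht_v(z)\le y\}.$$
By $(*)$ and monotonicity, $U_v$ is an internal interval contained in $I_v^{N+1}$. Let $U$ be the union of the $U_v$, and let $ht$ equal $ht_v$ on $U_v$. The set $U$ contains $(x,y]$ and its complement contains a tail of $r$, so both are heavy.

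For (1), suppose that $ht$ is constant on a heavy subset of some $U_v$. By the claim and $(*)$, a singleton is cofinal in a germ, which is impossible.

For (2), consider an edge $(z,a,z')$ with $z\in U_v$ and $z'\in U$. Then $z'\in U_{v\cdot a}$. If the interval between their heights is heavy, the claim gives $\psi$ such that $\psi(r)$ contains exactly one of the two heights. But $z\in\psi(v)$ iff $z'\in\psi(v\cdot a)$, which contradicts $(*)$.

For (3), an edge leaving $U$ has an inner end $z\in U_v$ and an outer end $z\cdot a\in I_w^N$, where $w=v\cdot a$. The height $ht_w(z\cdot a)$ is defined and lies outside $(x,y]$. Divide these edges into finitely many internal classes according to $v$, $a$, and whether this height is $\le x$ or $>y$. Within a class, a threshold separates the inner heights from the outer heights.

Suppose that the inner ends, or the outer ends, of a class form a heavy set. Apply the claim to that set, and keep the edges of the class whose ends lie in $\psi(v)$ and $\psi(w)$. Their inner ends are cofinal in $\psi(v)$, and their outer ends are cofinal in $\psi(w)$. By $(*)$, both sets of heights are cofinal in $\psi(r)$. They cannot be separated by a threshold, a contradiction. ∎

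We apply this lemma twice, with different cells.

**Lemma 6.** *If $\mathcal C$ has unbounded treewidth, then admissible schemes contain arbitrarily long paths.*

*Proof.* Choose $M_n\in\mathcal C$ whose graph has an $n\times n$ grid minor. Let $S$ be their ultraproduct, with the branch sets of the minors as cells. A chart that embeds in $S$ embeds in almost all $M_n$. By Lemma 3, $S'$ is admissible. Its degree is bounded, so it suffices to show that its components do not have bounded size.

Suppose they do, and take $U$ from Lemma 5. At most two pairs of consecutive stations leave each interval of $U$. Together with (3), this shows that the ends of the graph edges leaving $U$ meet only a finite number $m$ of cells.

In almost all $M_n$, every other cell lies entirely inside or entirely outside $U$, and adjacent such cells lie on the same side. The rows and columns that avoid the $m$ exceptional cells form a connected set, which omits at most $m^2$ cells. Hence, $U$ or its complement is light, a contradiction. ∎

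**Lemma 7.** *Let $\pi$ be an ultraproduct of admissible paths $\pi_n$, where $\pi_n$ has $n$ edges. If the components of $\pi'$ have bounded size, then there is an admissible spiral.*

*Proof.* Apply Lemma 5 with singleton cells, so that light means finite. List the stations of $U$ by height, breaking ties by the order of $\pi$. This list is increasing on each interval of $U$.

By (1) and (2), the ends of each edge inside $U$ are at finite distance in the list. The distance is internal, so it has a finite bound $\kappa$. By (3), all but finitely many stations of $U$ have two edges inside $U$. Since $U$ is infinite, the list contains arbitrarily long runs of such stations.

Encode each such station by a letter recording its interval, its two ports, and the offsets in $[-\kappa,\kappa]$ of its two neighbors in the list. This alphabet is finite. Given any word over it, order the positions by interval and then by position. Put $i\cdot a=i+d$ if the letter at $i$ has port $a$ with offset $d$, and $i+d$ is a position. Call the word *valid* if this defines an admissible acyclic scheme.

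Validity is MSO-definable, so the valid words form a regular language by Büchi's theorem. This language is closed under factors. It is infinite, since the runs above encode subschemes of $\pi$. By pumping, there is a nonempty word $u$ all of whose powers are valid.

The two-way infinite repetition of $u$ therefore defines an admissible acyclic scheme in which every station has degree two. Its components are two-way infinite paths, and the shift by $|u|$ is an automorphism. Any component contains two positions congruent modulo $|u|$, so it is invariant under a positive multiple of this shift. That component is a spiral, with the intervals as phases. ∎

### B.3 Closing a Path

In this subsection, we assume that no admissible scheme has a cycle with more than $h$ edges. Put $H=h+2$.

For a station $x$ of an admissible scheme, let $D(x)$ be the set of words $w$ of length at most $2H+1$ for which $x\cdot w$ is defined. Let $E(x)$ be the subset for which $x\cdot w=x$. Order the edges by source and then by sending port. Let $i(e)$ count the edges smaller than $e$ that share a cycle with $e$. The *rank* of an edge $e$ with source $x$ is the pair
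$$\bigl(|D(x)|+|E(x)|,\ i(e)\bigr).$$
Ranks are compared lexicographically. They take finitely many values and depend only on a bounded neighborhood, so ultraproducts preserve them. Being equal or sharing a cycle is an equivalence relation on edges. Therefore, *the edges of a cycle have distinct ranks*.

**Lemma 8.** *Let $S$ be admissible, and let $\varepsilon=(\xi,a,\eta)$ be an edge of $S'$, with $a$ sending. Let $B$ be the subscheme induced by the germs within distance $H$ of $\xi$. For $x$ near $\xi$, every edge $(x,a,y)$ has rank at most that of $\varepsilon$. If the ranks are equal, then*
$$s_x(\xi\cdot w)=x\cdot w\qquad(|w|\le H)$$
*defines an embedding of $B$ in $S$.*

We call $s_x$ the *level* of $x$.

*Proof.* Choose disjoint tails for the germs within distance $2H+1$ of $\xi$. For $x$ near $\xi$ and $w\in D(x)$, the germ $\xi\cdot w$ is defined and $x\cdot w$ lies in its chosen tail. Thus, $D(x)\subseteq D(\xi)$ and $E(x)\subseteq E(\xi)$. If either inclusion is strict, the rank is smaller.

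Otherwise, the same words are defined at $x$ and at $\xi$. For $|w|,|w'|\le H$, the equalities $x\cdot w=x\cdot w'$ and $x\cdot wb=x\cdot w'$ are determined by $E(x)$. Hence, $s_x$ is a bijection between the two balls of radius $H$, preserving edges in both directions. It preserves the order because the chosen tails do. Every cycle through either edge lies in the corresponding ball, so the second components of the ranks agree as well. ∎

Now let $S$ be an ultraproduct of admissible schemes $S_n$, and let $\pi$ be an ultraproduct of finite paths $\pi_n$ in $S_n$. Let $Y$ be the subscheme of $S'$ formed by the edges $(\beta,b,\beta\cdot b)$ such that the stations with port $b$ in $\pi$ are cofinal in $\beta$. Taking downward closures in $S$ identifies $\pi'$ with $Y$. Ranks of edges of $\pi$ and $Y$ are always computed in $S$ and $S'$, respectively.

**Lemma 9.** *If all edges of $\pi$ have rank at least $\rho$, then no bridge of $Y$ has rank $\rho$.*

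*Proof.* Suppose that $\varepsilon=(\xi,a,\eta)$, with $a$ sending, is such a bridge. We construct an admissible cycle with more than $h$ edges. Let $B$ be as in Lemma 8. Near $\xi$, every source $x$ of an $a$-edge of $\pi$ has a level. For each $\beta\in B$, the stations $s_x(\beta)$ increase with $x$ and are cofinal in $\beta$.

*Choosing a neighborhood.* A *box* is a choice of disjoint tails, one for each $\beta\in B$. A *piece* of a box is a subscheme of $S$ with at most $2h$ stations, all in the box, each labeled by the germ whose tail contains it. Pieces have finitely many isomorphism types, and the set of types that occur decreases as the box shrinks.

We can therefore choose a level $s_{x_0}$ such that the tails $I_\beta$ starting at $s_{x_0}(\beta)$ form a box with the following properties:

- (a) Every source in $I_\xi$ of an $a$-edge of $\pi$ has a level, which lies in the box.
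- (b) If a station of $I_\beta$ has port $b$ in $\pi$, then $\beta$ has port $b$ in $Y$.
- (c) Every piece of this box has an isomorphic copy in every smaller box.

Since $s_{x_0}$ is an embedding and ports are increasing, we also have:

- (d) $I_\beta\cdot b\subseteq I_{\beta\cdot b}$ whenever $\beta$ and $\beta\cdot b$ are in $B$.

Call the $a$-edges of $\pi$ with source in $I_\xi$ *passages*. A subpath of $\pi$ between two distinct passages has more than $h$ edges. Otherwise, their sources satisfy $x'=x\cdot w$ with $|w|\le H$. Then $x'=s_x(\xi\cdot w)$ lies in both $I_\xi$ and $I_{\xi\cdot w}$, which forces $\xi\cdot w=\xi$ and $x'=x$.

*Constructing the cycle.* Choose a closed interval inside $I_\xi$ containing the sources of at least three passages. The set $Z$ of passages with source in this interval is internal. Consider the first three members of $Z$ along $\pi$.

- If two consecutive ones are traversed in the same direction, the subpath strictly between them joins a source to a target. Add an $a$-edge from this source to this target.
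- Otherwise, one of the two intervening subpaths joins two sources, and the other joins two targets. Add two $a$-edges matching these sources to these targets in increasing order.

In either case, the chosen subpaths and the new edges form an internal cycle $R$ with more than $h$ edges. It is a scheme. Indeed, each old $a$-edge of $R$ is outside $Z$, so both its ends are below, or both are above, the corresponding ends of all members of $Z$.

*The cycle is admissible.* Let $K$ be a subscheme of $R$ with at most $h$ edges and no isolated station. It suffices to embed $K$ in $S$.

Say that an edge *lies over* $(\beta,b,\beta')$ if it has the form $(z,b,z')$ with $z\in I_\beta$ and $z'\in I_{\beta'}$. The new edges lie over $\varepsilon$. Every edge of $R$ over $\varepsilon$ joins the source of a passage to the target of a passage.

Let $B_L$, resp., $B_R$, contain the germs reachable from $\xi$, resp., $\eta$, along edges of $Y$ other than $\varepsilon$ over which $K$ has an edge. These sets are disjoint because $\varepsilon$ is a bridge. Their members are within distance $h+1$ of $\xi$.

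Let $K_0$ be the part of $K$ in the tails $I_\beta$ with $\beta\in B_L\cup B_R$. By (b) and (d), every edge of $K$ with an end in $K_0$ lies over $\varepsilon$, over an edge inside $B_L$, or over an edge inside $B_R$. In particular, no edge of $K$ leaves $K_0$. Since the tails are convex, it suffices to embed $K_0$ while keeping each station in its tail. The rest of $K$ can stay fixed.

Let $(x_1,a,y_1),\dots,(x_m,a,y_m)$ be the edges of $K_0$ over $\varepsilon$, in increasing order. Let $x_j'$ be the source of the passage with target $y_j$. Define
$$t_j(\beta)=s_{x_j}(\beta)\ \text{ for }\beta\in B_L,\qquad t_j(\beta)=s_{x'_j}(\beta)\ \text{ for }\beta\in B_R.$$
For each of these germs, $t_1(\beta)<\dots<t_m(\beta)$. Divide $K_0$ into $2m+1$ parts by comparing each station in $I_\beta$ with these $m$ stations.

Both ends of every edge belong to the same part. Over $\varepsilon$, this holds because $t_j(\xi)=x_j$ and $t_j(\eta)=y_j$. Over any other edge $(\beta,b,\beta')$, it follows from $t_j(\beta)\cdot b=t_j(\beta')$ and monotonicity.

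Each part embeds in every smaller box. A part consisting of stations $t_j(\beta)$, for a fixed $j$, embeds by $t_j(\beta)\mapsto s_x(\beta)$, for any level $s_x$ in that box. Any other part contains no new edge, so it is a piece, and (c) applies.

Embed the parts in their order, each in a box beyond all stations used for the previous parts. This embeds $K_0$ as required, so $R$ is admissible. By Łoś's theorem, almost all factors of $R$ are admissible finite cycles with more than $h$ edges, a contradiction. ∎

### B.4 Proof of Theorem 1

Suppose that a spiral is admissible. Take $m+1$ consecutive edges on it, and replace each by a bundle of $m$ edges. At each of the $m$ intermediate stations, let the ends of the two bundles alternate. This chart belongs to $\mathcal C$. Contracting the $j$-th pair of ends at each intermediate station, for all $j$, exhibits an $m\times m$ grid minor. Thus, $\mathcal C$ has unbounded treewidth.

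Conversely, suppose that $\mathcal C$ has unbounded treewidth and no admissible spiral. By Lemma 4, the assumption of Section B.3 holds. Let $\rho$ be the largest rank such that admissible schemes contain arbitrarily long paths all of whose edges have rank at least $\rho$. It exists by Lemma 6, since there are finitely many ranks.

Choose such paths $\pi_n$ with $n$ edges in admissible schemes $S_n$, and form $S$, $\pi$ and $Y$ as above. By Lemma 7, the components of $Y$ do not have bounded size. By Lemma 8, all its edges have rank at least $\rho$.

By Lemma 9, every edge of $Y$ of rank $\rho$ lies on a cycle of $Y$. The other edges of that cycle have larger rank, since ranks on a cycle are distinct. Therefore, deleting all edges of rank $\rho$ disconnects no component of $Y$. The degree is bounded, so the admissible scheme $S'$ contains arbitrarily long paths whose edges all have rank larger than $\rho$. This contradicts the choice of $\rho$. ∎

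## C Proofs of Section 6

### C.1 Borderline Violations

*Proof of Lemma 1.* For a frame $\Phi$, the diagram $\Phi[M]$ contains an anomaly and has the same maximal events as $\Phi$. Thus, $M\in\mathcal C_\Phi$ iff $M$ is sorted, $\Phi[M]$ is a trace, and $\Phi[M]-e$ complies for every maximal event $e$ of $\Phi$.

These conditions are decidable and preserved by deleting edges of $M$. Their failure is witnessed by at most $2$, $2|P|$ and $f$ edges, respectively. Hence, $\mathcal C_\Phi$ is local with $h=\max(f,2|P|)$. The same argument applies to $\mathcal C_\emptyset$.

Deleting the events of $\Phi$ from the graph of $\Phi[M]$ gives a subgraph of the graph of $M$. Conversely, deleting from the graph of $M$ the pairs of consecutive stations in different slots gives a subgraph of the graph of $\Phi[M]$. So the two treewidths differ by at most a computable constant.

Now let $t$ be any borderline violation. Select the messages of one occurrence of an anomaly, and the messages containing the last events of the processes. Any restriction of $t$ containing the selected messages is non-compliant and has the same maximal events as $t$. It is therefore a borderline violation. In particular, the selected messages form a frame $\Phi$.

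Deleting the unmatched sends outside $\Phi$ gives a trace $\Phi[M]$ with $M\in\mathcal C_\Phi$; here $M$ is a chart by the FIFO discipline. Putting these sends back only subdivides or extends the process lines, so the treewidth of $t$ is at most the maximum of $2$ and that of $\Phi[M]$. There are finitely many frames, which proves the statement about violations. For compliant traces, delete all unmatched sends and argue in the same way. ∎

### C.2 Simulating Turing Machines on a Spiral

*Proof of Lemma 2.* Let $\Sigma$ be the spiral. Its shift has infinite order, so it acts on the path as a translation. Number the stations $x_i$, $i\in\mathbb Z$, along the path so that the shift maps $x_i$ to $x_{i+L}$, where $L=|Q|$. Let $e_i$ join $x_{i-1}$ and $x_i$.

Any two ports at stations $x\le y$ occur in this order in some chart mapping to $\Sigma$. That chart is sorted, by admissibility. Hence, slots are nondecreasing along the order of $\Sigma$. Within a phase, any two elements of $Q$ occur in both orders, so all ports of a phase belong to one slot.

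We take a deterministic machine whose halting configurations repeat, and we pad configurations with blanks. The initial configurations and the halting configurations form regular sets. The step relation on words of equal length is recognized by a finite automaton reading both words in parallel. The machine halts iff, for some $n\ge1$, it has a computation $c_1,\dots,c_{nL}$ of words of equal length, from an initial to a halting configuration.

*The system.* Given $n$, the edge $e_j$ with $1\le j\le nL$ carries a word, using one message per letter. Each payload contains the letter, the residue of $j$ modulo $L$, a bit marking the last letter, and a bit telling whether $j>(n-1)L$.

For $0<i<nL$, a *block* of $x_i$ alternates between the actions for a word on $e_i$ and those for a word on $e_{i+1}$. The two words must be related by a step of the machine. The ports at $x_i$ determine whether the actions are sends or receives, and with which processes. A block of $x_0$ handles an initial configuration on $e_1$. A block of $x_{nL}$ handles a halting configuration on $e_{nL}$. There are finitely many block types, and each is a regular set of action sequences.

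To execute a phase, a process chooses some $n\ge1$. It then executes one block for each station among $x_0,\dots,x_{nL}$ in that phase, in increasing order. The integer coordinate of $x_i$ is $\lfloor i/L\rfloor$ plus a constant depending on $i\bmod L$. Thus, with finitely many exceptions, the sequences of block types form a set $u_1u_2^*u_3$. The language of a phase is therefore regular. Different phases choose $n$ independently.

Each process executes its slots and frame events in order, and executes in each slot the phases belonging to it, in order. Each message of $\Phi$ has its own fresh payload. Take a finite automaton for this language with one final state, reachable from every state. These automata form $\mathcal S$. A process *finishes* if its action sequence belongs to its language.

*Every trace of $\mathcal S$ embeds in some $\Phi[M]$ with $M\in\mathcal C_\Phi$.* Consider an execution. For each process, fix a word of its language extending its action sequence. This assigns a station and an edge $e_j$ to every action outside the frame.

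Fix a residue modulo $L$. Its sends belong to one phase and occur in increasing order of $j$. The same holds for its receives. Both sequences start at the same $j\in\{1,\dots,L\}$, and all these messages have the same sender and destination. By FIFO, the $\ell$-th receive matches the $\ell$-th send. The last-letter bits then show that matching actions are assigned the same edge.

Give each unmatched send outside the frame a receive at the other end of its edge. Order all events outside the frame by station. Within a station, put the executed events first, in their order, followed by the added receives in the order of their sends.

The result $M$ is a chart. Monotonicity holds for messages on the same edge by FIFO, and for messages on different edges because $\Sigma$ is a scheme. It maps to $\Sigma$, so it belongs to $\mathcal C_\Phi$. The trace of the execution embeds in $\Phi[M]$, with each executed frame event mapped to itself.

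*All processes can finish iff the machine halts.* Suppose that they all finish. For each residue, the bit marking the last bundle shows that the sending and receiving phases chose the same $n$. Since $\Sigma$ is connected, all phases chose the same $n$. Every bundle is received in full, and the blocks verify a halting computation.

Conversely, a halting computation determines all the blocks, and hence a chart $M$ mapping to $\Sigma$. Then $M\in\mathcal C_\Phi$, so $\Phi[M]$ is a trace. It has accepting local runs that agree on payloads. It is therefore the trace of an execution reaching the vector of final states.

*Conclusion.* If $\Phi$ is empty, every $\Phi[M]$ above complies, and (2) follows.

Let $\Phi$ be a frame. If the machine halts, then $\mathcal S$ has the non-compliant trace $\Phi[M]$. Otherwise, in every execution some process does not finish, and so does not execute its last frame event. The executed frame events are downward closed under $po$ and $src$. Hence, some maximal event $e$ of $\Phi$ is not executed. The trace then embeds in $\Phi[M]-e$, which complies because $\Phi[M]$ is a borderline violation. This proves (1). ∎

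## D Proofs of Section 7

*Proof of Theorem 2.* We run two searches in parallel.

The first enumerates candidate spirals. A candidate lists $Q$, its phases and, for each element of $Q$, two ports with their destinations and integer offsets. The scheme axioms are sentences of Presburger arithmetic. The scheme is a single path iff its quotient on $Q$ is one cycle with total offset $\pm1$. It is admissible iff no chart outside $\mathcal C$ with at most $h$ edges maps to it, which is again a Presburger sentence. By Theorem 1, this search succeeds iff $\mathcal C$ has unbounded treewidth.

The second search considers $n=1,2,\dots$ and tests whether some chart of $\mathcal C$ has an $n\times n$ grid minor. If one does, take such a chart with the fewest edges. Deleting an edge and its two stations gives a chart of treewidth less than $\gamma(n)$, so the chosen chart has treewidth at most $\gamma(n)+1$. Membership in $\mathcal C$ and containment of a fixed minor are MSO-definable. The test is therefore decidable.

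Some test is negative iff $\mathcal C$ has bounded treewidth, and then $\gamma(n)$ is a bound. Exactly one of the two searches terminates. ∎

*Proof of Theorem 3.* The undecidability statements follow from Lemma 1, Theorem 1 and Lemma 2.

For the upper bounds, note that the borderline violations and the compliant traces are MSO-definable. Suppose that the relevant set has treewidth at most $k$. Compute a tree automaton for its width-$k$ decompositions, with the first and last event of each process marked. This automaton does not depend on the input system.

A second automaton guesses a transition of $\mathcal S$ for each event. It stores the guesses for the at most $k+1$ events in the current bag, and the set of processes encountered. It checks the initial states, the agreement of states between consecutive events, and the agreement of payloads between matching events. For reachability, it also checks the target vector.

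For fixed $k$ and $P$, this automaton has polynomial size. The product of the two automata is nonempty iff $\mathcal S$ has a borderline violation, resp., a compliant execution reaching the target. Emptiness of tree automata is decidable in polynomial time.

Finally, Lemma 1 and Theorem 2 decide which alternatives hold and compute $k$. This proves (3). ∎
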